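\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\ALG}{\textsc{Alg}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Smoothed Lower and Upper Bounds for\\ Scheduling on Machines from the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"acker, Malatyali, Meyer auf der Heide and Riechers study online scheduling of jobs with deadlines on rented machines of two types, with price ratio $c$, setup times at most $s$ and slack at least $(1+\varepsilon)s$. Their lower bound of $\Omega(c/\varepsilon)$ uses a perfectly synchronized burst of jobs. We ask how much of it survives when every time window is shifted by independent Gaussian noise of standard deviation $\sigma$. Much as they do, we assume that the load would pay for one expensive machine throughout the horizon. We notify the algorithm when the horizon ends and allow an additive constant.

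With $H=\sigma\sqrt{\ln(2c(1+s/\sigma))}$, the optimal smoothed competitiveness is $\Theta(c+cs/(\varepsilon s+H))$, and no amount of noise brings it below $c$. If job sizes are at most $2^{1+\sqrt c}s$, there is a threshold at $\sigma=\Theta(s/\sqrt{\ln 2c})$. Below it the same bound holds, and above it the dependence on $c$ disappears. This is sensitive to the shape of the noise. If the densities may deviate from the Gaussian by a factor $1\pm\eta$, for fixed $0<\eta\le 1/2$, then at $\sigma=s$ the optimal competitiveness for such sizes is $\exp((1+o(1))\sqrt{2\ln c})$ instead of constant. The lower bounds use equal setup times and hold for randomized algorithms. The algorithms are deterministic.
\end{abstract}

\section{Introduction}
A machine rented from the cloud is paid for from the moment it is ordered, but it becomes usable only after a setup. When work with deadlines arrives unexpectedly, a scheduler may therefore have to rent many fast and expensive machines, although a few cheap ones would have sufficed had they been ordered earlier. M\"acker et al.~\cite{mmmr} quantify this loss. For two machine types with price ratio $c$ and jobs whose slack exceeds the setup time by a factor $1+\varepsilon$, they give an $O(c/\varepsilon+1/\varepsilon^3)$-competitive algorithm and a lower bound of $\Omega(c/\varepsilon)$.

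Since $c$ can be in the hundreds, one would like to know how robust this lower bound is. Its jobs all arrive at the same instant. If release times are slightly random, a large burst is preceded by a few early jobs, and these might serve as a warning. We determine how far the bounds of \cite{mmmr} can be improved in this way. The answer depends on the amount of noise, on the range of job sizes and on the precise shape of the noise.

\subsection{Problem Description}
Machines and jobs are those of the problem \textsc{CloudScheduling} from \cite{mmmr}.

\paragraph{Machine Environment}
The types $A$ and $B$ have prices $c_A=1$ and $c_B=c\ge1$ per time unit, and setup times $s_A\le s_B=s$. Any number of machines may be opened. A machine of type $\tau$ is paid for while it is open. During its first $s_\tau$ time units it can neither work nor be closed.

\paragraph{Job Characteristics}
A job $j$ has sizes $p_{j,A},p_{j,B}\ge1$. It must run without interruption on one machine within its window $[r_j,r_j+w_j]$. Its \emph{safe type} is a type $\tau$ on which its size is smallest, and for this type we require $w_j-p_{j,\tau}\ge\beta=(1+\varepsilon)s$, where $1/s\le\varepsilon\le1$. Hence $j$ can always be \emph{run cold}, that is, on its own machine of the safe type opened at $r_j$.

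The \emph{preferred type} of $j$ minimizes $c_\tau p_{j,\tau}$ subject to $p_{j,\tau}\le w_j$, with ties going to $A$. We write $p_j$ for the size on this type and $W$ for the sum of these minima over all jobs. The offline optimum satisfies $\OPT\ge W$.

\paragraph{Perturbation}
The adversary fixes a \emph{template}, which consists of a horizon $T$ and finitely many jobs with sizes, window lengths and \emph{nominal times} $u_j\in[0,T]$. Then $r_j=u_j+Z_j$ with independent $Z_j$, and time ranges over the real line. The noise is \emph{Gaussian} if $Z_j\sim N(0,\sigma^2)$. It is \emph{$\eta$-nearly Gaussian} if the template also specifies a density for each $Z_j$, lying between $1-\eta$ and $1+\eta$ times that of $N(0,\sigma^2)$.

A template is \emph{busy} if $W\ge cT$. This is our form of the assumption $\OPT=\Omega(c\cdot r_{\max})$ made throughout \cite{mmmr}. A template is \emph{bounded} if $p_j\le 2^{1+\sqrt c}s$ for all $j$.

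\paragraph{Quality Measure}
An online algorithm knows $c,s_A,s_B,\varepsilon$ and $\sigma$. It learns the window and the sizes of $j$ at time $r_j$, and it never learns $u_j$. At time $T$ it is told that the horizon has ended, so that it can eventually close its idle machines. It must meet all deadlines for every outcome of the noise.

The algorithm is \emph{$\rho$-competitive} if its rental cost satisfies $\E[\ALG]\le\rho\,\E[\OPT]+b$ on every busy template, where $b$ does not depend on the template. The \emph{optimal competitiveness} is the infimum of such $\rho$ over randomized algorithms, for the worst choice of $s_A\le s$. Our upper bounds have the form $O(\rho)(W+cT)+b$, so they also apply whenever $\E[\OPT]=\Omega(cT)$. All constants hidden in asymptotic notation are absolute.

\subsection{Related Work}
The closest work is \cite{mmmr}, which treats the case $\sigma=0$. The jobs in our Lemma~\ref{le:burst} are adapted from its lower bound. Azar et al.~\cite{azar} trade rental cost against delay on identical machines with setup times, and Saha~\cite{saha} considers deadlines on machines rented for fixed periods. These papers use worst-case release times.

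Smoothed analysis is due to Spielman and Teng~\cite{st}. Becchetti et al.~\cite{becchetti} brought it to online algorithms. They perturb processing times and bound the expected ratio, whereas we compare expected costs. The value of knowing future arrivals is studied by Spencer, Sudan and Xu~\cite{ssx} for queues and by Christou et al.~\cite{christou} for batching. There the lookahead is given to the algorithm, while here it has to be extracted from past arrivals. We know of no earlier smoothed bounds for \textsc{CloudScheduling}.

Three of our tools come from other areas. Demanet and Townsend~\cite{dt} and Batenkov, Demanet and Mhaskar~\cite{bdm} extrapolate analytic functions from noisy data by polynomials whose degree balances bias against noise. Lemma~\ref{le:newton} applies this principle to arrival counts. In Lemma~\ref{le:giant} we pass to an infinite set of values that the algorithm treats alike. This is a Ramsey-type idea used by Moran, Snir and Manber~\cite{msm} and by Correa et al.~\cite{correa}. Finally, the likelihood ratio estimate in Lemma~\ref{le:prop} is familiar from the Gaussian mechanism of differential privacy~\cite{dr}.

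\subsection{Our Results}
Let
\[
R_c=2c\Bigl(1+\frac s\sigma\Bigr),\qquad H_c=\sigma\sqrt{\ln R_c},\qquad
\rho_c=c\Bigl(1+\frac{s}{\varepsilon s+H_c}\Bigr),
\]
with $H_c=0$ if $\sigma=0$. The values at $c=1$ are denoted by $R_1,H_1,\rho_1$.

Under Gaussian noise the optimal competitiveness is $\Theta(\rho_c)$ for all values of the parameters (Theorem~\ref{th:general}). Thus noise is worth as much as $\Theta(H_c)$ additional slack, but it never removes the factor $c$. The easy case $\sigma=0$ shows that the term $1/\varepsilon^3$ in \cite{mmmr} can be dropped at the expense of an additive constant.

On bounded templates there is a threshold (Theorem~\ref{th:bounded}). For an absolute constant $C$, the optimal competitiveness is still $\Theta(\rho_c)$ if $\sigma\sqrt{\ln 2c}\le s/C$, and it is $\Theta(\rho_1)$ if $\sigma\sqrt{\ln 2c}\ge Cs$. The latter value does not depend on $c$. It is constant if $\varepsilon=\Omega(1)$ or $\sigma=\Omega(s)$.

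For bounded templates and $\eta$-nearly Gaussian noise with fixed $0<\eta\le1/2$, put $\lambda=s/\sigma$ and $x=\sqrt{2\ln c}$. If $1\le\lambda\le x-1$, the optimal competitiveness is $\exp(\lambda x-\lambda^2/2)$ up to factors polylogarithmic in $c$ (Theorem~\ref{th:near}).

For $\sigma=s$ and $c\to\infty$, the three results read as follows.
\begin{center}
\begin{tabular}{lll}
templates & noise & optimal competitiveness\\ \hline
arbitrary & Gaussian & $\Theta(c)$\\
bounded & nearly Gaussian & $\exp((1+o(1))\sqrt{2\ln c})$\\
bounded & Gaussian & $\Theta(1)$
\end{tabular}
\end{center}

\section{Preliminaries and Lower Bounds}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $y,z\ge0$ we have
\[
\Phi(-y)\le\tfrac12e^{-y^2/2},\qquad y\,\Phi(-y)\le\varphi(y),\qquad \Phi(-y-z)\le e^{-yz}\Phi(-y).
\]
We also use the Chernoff bounds for a sum $D$ of independent $[0,1]$-valued variables with mean $\mu$. They give $\Pr[D\le\mu/2]\le e^{-\mu/8}$, $\Pr[D\ge2\mu]\le e^{-\mu/3}$, and $\Pr[D\ge y]\le2^{-y}$ for $y\ge6\mu$.

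In all lower bounds $s_A=s_B=s$. Two of them use a random template with $k$ consecutive \emph{blocks} of length $6s$, whose jobs are generated independently. We make the template busy by adding $\lceil cT/s\rceil$ filler jobs with both sizes $s$ and window length $3s$. As $k\to\infty$, these cost the optimum $O(cs)$ per block and the additive constant becomes irrelevant. It thus suffices to compare expected costs per block, where the algorithm is charged for the rent that accrues during the block.

Within a block, $t_0$ denotes the time $s$ after its start. A machine is \emph{old} if it is opened before $t_0$ and not closed before $t_0$. Every old machine is open for at least $s$ time units of the block.

\begin{lemma}\label{le:burst}
Let $c'\in\{c,1\}$ and $H_{c'}\le s/10$. Under Gaussian noise, the optimal competitiveness on bounded templates is $\Omega(\rho_{c'})$.
\end{lemma}

\begin{proof}
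Put $\ell=5H_{c'}\le s/2$, $g=\varepsilon s+\ell\le 3s/2$ and $P=c's/g$. Then $\rho_{c'}=O(P)$, and we may assume $P\ge2$. With probability $1/P$, a block contains a \emph{burst} of $N=\lceil P^2\rceil$ jobs with nominal time $t_0+\ell/2$, size $g$ on $B$ and window length $\beta+g$. If $c'=c$, their size on $A$ is $7g/3\le\beta+g$. Otherwise it is $4s>\beta+g$. In both cases, the lowest price of a type that can process them is $c_*=c/c'$, and $c_*Pg=cs$.

Call a burst job \emph{punctual} if it is released in $[t_0,t_0+\ell]$. If $\sigma=0$, all are punctual. Otherwise $g\ge\sigma$, so $N\le R_{c'}^2$, and each job fails to be punctual with probability at most $R_{c'}^{-3}$. Hence the expected number of unpunctual jobs is at most $1/2$.

The windows of all punctual jobs contain $[t_0+s/2,t_0+s]$. An offline schedule uses the type of price $c_*$. It packs punctual jobs into this interval if their size is at most $s/2$, and it gives every other job its own machine. This costs $O(c_*(Ng+s))$ per burst in expectation, and thus $O(cs)$ per block.

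For the online algorithm, fix a block and condition on all randomness except the presence and the noise of its burst. Let $Y$ be the number of old machines that could process burst jobs, in the run without this burst. If $Y>Ng/(8s)$, then with probability at least $1/2$ there is no burst and the block costs at least $c_*Ng/8\ge Pcs/8$.

Suppose that $Y\le Ng/(8s)$. With probability at least $1/(2P)$, there is a burst and all its jobs are punctual. The run before $t_0$ is then unchanged, and all windows of the burst lie in $[t_0,t_0+s+2g]\subseteq[t_0,t_0+4s]$. The old machines process at most $4sY/g\le N/2$ burst jobs. A machine opened at $t_0$ or later has at most $2g$ time units for them. It processes none if it is of type $A$, and at most two if it is of type $B$. So the block contains at least $N/4$ setups of type $B$, which cost at least $P^2cs/4$.

In both cases the expected cost of the block is $\Omega(Pcs)$.
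\end{proof}

The next lemma holds for arbitrarily strong noise. The idea is that an adversary can time an arrival almost exactly by using the far tail of a large cloud of identical jobs. It sends many such decoys, and then a giant job that the algorithm cannot tell from the next decoy.

\begin{lemma}\label{le:giant}
Under Gaussian noise with any $\sigma>0$, the optimal competitiveness on arbitrary templates is at least $c$.
\end{lemma}

\begin{proof}
Fix a $\rho$-competitive algorithm, an integer $k$ and a small $\delta>0$. For an integer $v\ge s$, a \emph{$v$-job} has size $v$ on $B$, and both its size on $A$ and its window length are $v+\beta$. It contributes at least $v$ to $W$. The algorithm \emph{catches} it if it starts it on type $A$ at its release. A job that is not caught costs at least $cv$.

\emph{Construction.} Split $[0,ks]$ into $k$ \emph{phases} of length $s$. We subdivide the phases into \emph{cells}, numbered $1,2,\dots$ from left to right. Along the way we define busy templates $\mathcal T_0,\mathcal T_1,\dots$ and infinite sets $V_0\supseteq V_1\supseteq\cdots$. All horizons exceed $ks$, so they do not affect the algorithm up to time $ks$. Let $V_0$ consist of all integers $v\ge s$, and let $\mathcal T_0$ consist of one sufficiently large job.

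Suppose that the earlier phases are done. Let $Y$ be the number of machines that the algorithm opens on the current template up to the start of the next phase. Each costs at least $s$, so $\E Y<\infty$. Divide this phase into $n\ge9\,\E Y/\delta^2$ cells of width $\omega=s/n$. We take $n$ so large that $\omega$ is at most all earlier widths and that $y=\sigma/\omega$ satisfies $y\ge1$ and $\Phi(-y)\le\delta/2$. Put $N=\lfloor\delta/\Phi(-y)\rfloor$, so that $\delta/2\le N\Phi(-y)\le\delta$.

We treat the cells $m$ of the phase in order. For $t$ in cell $m$, run the algorithm on $\mathcal T_{m-1}$ together with an extra $v$-job released exactly at $t$. Let $a_m(t,v)$ be the probability that this job is caught, and let $\alpha_m(v)$ be the average of $a_m(t,v)$ over the cell. By the pigeonhole principle, there is an infinite set $V_m\subseteq V_{m-1}$ on which $\alpha_m$ varies by at most $\delta$.

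Let $t_m$ be the right end of the cell. We obtain $\mathcal T_m$ by adding \emph{cloud} $m$, which consists of $N$ many $v_m$-jobs with nominal time $t_m+y\sigma$. We extend the horizon to include this time, and choose $v_m\in V_m$ large enough to keep the template busy.

The clouds have two properties.
\begin{enumerate}
\item[(a)] The expected number of jobs of clouds $m,m+1,\dots$ released by time $t_m$ is at most $2\delta$. Indeed, let cloud $m+d$ have parameters $\omega',y',N'$. As widths do not increase, $t_m\le t_{m+d}-d\omega'$. So this cloud contributes at most $N'\Phi(-y'-d/y')\le\delta e^{-d}$.
\item[(b)] Throughout cell $m$, the release densities of the jobs of cloud $m$ sum to at least $N\varphi(y+1/y)/\sigma\ge e^{-3/2}Ny\Phi(-y)/\sigma\ge\delta/(9\omega)$.
\end{enumerate}

\emph{Few decoys are caught.} Fix a phase and run the algorithm on the template obtained at its end. Let $\mathcal C$ be the event that no job of the clouds of this phase is released by the start of the phase. Jobs caught during the phase use distinct machines, all opened by the start of the phase. On $\mathcal C$ there are $Y$ such machines, if we couple the runs by using the same coins and the same noise for the earlier jobs.

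Condition on a given job of cloud $m$ being released at a time $t$ in cell $m$. By (a), with probability at least $1-2\delta$ no other job of clouds $m,m+1,\dots$ is released by time $t$. The input up to $t$ is then the one that defines $a_m(t,v_m)$. Also by (a), $\mathcal C$ fails with probability at most $2\delta$. So with probability at least $a_m(t,v_m)-4\delta$, the job is caught and $\mathcal C$ holds. Summing over the cells of the phase and using (b) gives
\[
\E Y\ge\frac\delta9\sum_m\bigl(\alpha_m(v_m)-4\delta\bigr).
\]
By the choice of $n$, the average of $\alpha_m(v_m)$ over the phase is at most $5\delta$.

\emph{The giant job.} Add to the final template one $v$-job with nominal time $ks/2$, where $v$ belongs to the final set $V_m$ and hence to all of them. If it is released at $t$ in cell $m$, then by (a) it is caught with probability at most $a_m(t,v)+2\delta$. Its release density is at most $1/\sigma$, and $\alpha_m(v)\le\alpha_m(v_m)+\delta$. So it is caught with probability at most
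\[
\pi=2\Phi\bigl(-ks/(2\sigma)\bigr)+8\delta ks/\sigma .
\]
Thus $\E[\ALG]\ge(1-\pi)cv$, while $\OPT$ exceeds $v$ by at most a constant independent of $v$. Letting $v\to\infty$ gives $\rho\ge(1-\pi)c$. Finally, $\pi$ becomes arbitrarily small if we choose first $k$ large and then $\delta$ small.
\end{proof}

If the noise is only nearly Gaussian, the early jobs of a burst can be hidden perfectly among other jobs.

\begin{lemma}\label{le:hide}
Let $0<\eta\le1/2$, $x=\sqrt{2\ln c}$ and $1\le\lambda=s/\sigma\le x-1$. Under $\eta$-nearly Gaussian noise, the optimal competitiveness on bounded templates is $\Omega(\eta\, e^{\lambda x-\lambda^2/2}/x)$.
\end{lemma}

\begin{proof}
We use blocks and the horizon $T=6ks+x\sigma$. Apart from the fillers, all jobs have size $s$ on $B$, and both their size on $A$ and their window length are $\beta+s\le3s$. Within a block we write times as $t_0+z\sigma$.

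Each block has a Poisson number, with mean $c$, of \emph{cover jobs} with nominal time $t_0$. With probability $1/c$ it also has a burst, consisting of a Poisson number, with mean $\eta c^2$, of jobs with nominal time $t_0+x\sigma$. In a block with a burst, all noise is Gaussian. In a block without one, the value $z$ of a cover job has density
\[
\varphi(z)\bigl(1-\eta\operatorname{sgn}(z)\,e^{-x|z|}\bigr).
\]
This integrates to $1$ by symmetry, and it is $\eta$-nearly Gaussian. Giving each job its own machine of type $A$ shows that the optimum pays $O(cs)$ per block in expectation.

We have $\eta c^2\varphi(z-x)=\eta c\,\varphi(z)e^{xz}$. Hence, with or without the burst, the jobs of the block released before $t_0$ form a Poisson process of intensity $c\varphi(z)(1+\eta e^{xz})$. The expected number $y$ of old machines is therefore the same in both cases.

With a burst, the expected number of burst jobs released in $[t_0,t_0+s)$ is $m=\eta c^2(\Phi(\lambda-x)-\Phi(-x))$. Such a job either starts at its release on an old machine of type $A$, at most one job per machine, or costs at least $cs$ within the block. The expected cost of the block is thus at least
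\[
(1-1/c)\,sy+(1/c)\,cs\,\max\{m-y,0\}\ge sm/2,
\]
and the competitiveness is $\Omega(m/c)$. Integrating $\varphi$ over $[\lambda-x-1/x,\lambda-x]$ gives $m/c=\Omega(\eta c\,\varphi(x-\lambda)/x)$. It remains to note that $c\,\varphi(x-\lambda)=e^{\lambda x-\lambda^2/2}/\sqrt{2\pi}$.
\end{proof}

\subsection{A Simple Heuristic}\label{sec:simple}
We first fix conventions for all upper bounds. Additive terms that do not depend on the template are omitted.

Jobs that prefer $A$ and jobs that prefer $B$ are scheduled separately. We describe algorithms for \emph{$A$-jobs}, by which we mean any jobs with $p_j=p_{j,A}\le w_j$, and for these we let $W=\sum_jp_j$. The jobs that prefer $A$ are of this kind. A job that prefers $B$ has safe type $B$. Such jobs become $A$-jobs with price ratio $1$ if $B$ plays the role of both types and prices are divided by $c$. Hence a bound $O(\rho_c)(W+T)$ for $A$-jobs yields a bound $O(\rho_1)(W+cT)$ for the jobs that prefer $B$.

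Time is divided into \emph{slots} $I=[a,a+\gamma)$, where $a\in\gamma\mathbb Z$ and $\gamma\le s/3$ is a parameter. A job is \emph{short} if $p_j\le\gamma$ and \emph{long} otherwise. Running an $A$-job cold costs at most $c(s+p_j)$, so running all long jobs cold costs $O(cs/\gamma)W$.

Choose $\xi\ge2s$ such that $\Pr[|Z_j|>\xi]\le1/(c(s+1))$ for all admissible noise distributions. A slot is \emph{active} if it meets $[-\xi,T+\xi]$. The algorithm knows this by time $a-2s$, and there are $S=T/\gamma$ active slots up to an additive constant. Jobs released outside the active slots are run cold. Since $p_j\ge1$, this costs at most $W$ in expectation. A \emph{permanent} machine is open from $s$ before the first active slot until $2s$ after the last.

\begin{proposition}\label{pr:simple}
For every $\sigma\ge0$, $A$-jobs can be scheduled online at expected cost $O(c/\varepsilon)(W+T)$.
\end{proposition}

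\begin{proof}
Take $\gamma=\varepsilon s/4$ and run the long jobs cold. At the end of an active slot, split its short jobs of each safe type into groups of load less than $2\gamma$, all but one of load at least $\gamma$. Open one machine of that type per group. All groups finish by $a+s+3\gamma\le a+\beta$, so the deadlines are met. There are at most $W/\gamma+2S$ groups, and each costs $O(cs)$.
\end{proof}

\section{Matching the Lower Bounds}
To do better, we order machines of type $A$ before their jobs arrive. We first construct two forecasts of the demand in a slot. We then turn forecasts into schedules that remain feasible when a forecast is wrong. From now on $\sigma>0$, the noise is Gaussian or $\eta$-nearly Gaussian with $\eta\le1/2$, and $f_j$ is the density of $r_j$.

\subsection{Forecasts}
Consider a fixed set of jobs with weights $q_j\in(0,1]$ of total weight $Q$, each weight being known at the job's release. Let $D(t)$ be the weight released in $[t-\gamma,t)$. For a slot $I=[a,a+\gamma)$ put $D_I=D(a+\gamma)$ and $\mu_I=\E D_I$.

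A \emph{forecast with lead $\ell$} computes an integer $X_I\ge0$ at time $a+\gamma-\ell$ for each slot $I$. Given an integer \emph{margin} $M$, the slot \emph{overflows} if $D_I>X_I+M$. The forecast has \emph{parameters} $(K,M,\delta)$, where $K\ge1$, $M\ge7$ and $2^{-M}\le\delta$, if the following holds for every such job set.
\begin{enumerate}
\item[(F1)] $\sum_I\E X_I=O(KQ)$.
\item[(F2)] There is a fixed set of \emph{bad} slots with $\sum_{I\text{ bad}}(\mu_I+1)=O(\delta Q)$, and every other slot overflows with probability $O(\delta^2)$.
\end{enumerate}

\begin{lemma}\label{le:newton}
There are absolute constants $0<\kappa\le1$ and $R_0$ such that, under Gaussian noise, for all $R\ge R_0$ and $0<\ell\le\kappa\sigma\sqrt{\ln R}$ there is a forecast with lead $\ell$ and parameters $(1,\,3\lceil R^{1/3}\rceil,\,R^{-2})$.
\end{lemma}

\begin{proof}
Let $n=\lfloor(\ln R)/20\rfloor\ge(\ln R)/40$, $h=\ell/n$ and $\nabla g(t)=g(t)-g(t-h)$. For every function $g$ and every $k\ge1$, Newton's backward formula reads
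\begin{equation}\label{eq:newton}
g(t+nh)-\sum_{i=0}^{k-1}\binom{n+i-1}{i}\nabla^ig(t)=\sum_{i=1}^{n}\binom{n-i+k-1}{k-1}\nabla^kg(t+ih).
\end{equation}
For $k=1$ this is a telescoping sum. The step to $k+1$ follows by substituting $\nabla^kg(t+ih)=\nabla^kg(t)+\sum_{i'=1}^{i}\nabla^{k+1}g(t+i'h)$. We use $k=n$, where the coefficients on the right sum to $\binom{2n-1}{n}\le4^n$.

For a slot $I$ let $t=a+\gamma-\ell$, and define $F$ and the numbers $\zeta_i$ by
\[
F=\sum_{i=0}^{n-1}\binom{n+i-1}{i}\nabla^iD(t)=\sum_{i=0}^{n-1}\zeta_iD(t-ih).
\]
Then $\Gamma=\sum_i|\zeta_i|$ satisfies $1\le\Gamma\le8^n\le R^{1/9}$. With $m=\lceil R^{1/3}\rceil$ and $y_+=\max\{y,0\}$, put
\[
N=\frac1\Gamma\sum_i|\zeta_i|D(t-ih),\qquad G=2F+N,\qquad X_I=\lfloor(G-m)_+\rfloor .
\]
Let $\nu_I=\E N$ and $\Delta_I=|\E F-\mu_I|$. The slots, shifted by any common amount, tile the line. Hence $\sum_I\mu_I\le Q$ and $\sum_I\nu_I\le Q$.

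\emph{Bias.} We have $\varphi^{(n)}=(-1)^n\mathit{He}_n\varphi$, where the Hermite polynomial satisfies $\int \mathit{He}_n^2\varphi=n!$. By Cauchy--Schwarz,
\[
\|\nabla^nf_j\|_1\le h^n\|f_j^{(n)}\|_1\le(h/\sigma)^n\sqrt{n!}\le(h\sqrt n/\sigma)^n .
\]
Apply \eqref{eq:newton} to $g(t)=\E D(t)=\sum_jq_j\int_{t-\gamma}^tf_j$ and sum over the slots. For $\kappa$ with $4\sqrt{40}\,\kappa\le e^{-80}$, this gives
\begin{equation}\label{eq:bias}
\sum_I\Delta_I\le4^n\sum_jq_j\|\nabla^nf_j\|_1\le Q\Bigl(\frac{4\ell}{\sigma\sqrt n}\Bigr)^n\le QR^{-2}.
\end{equation}

\emph{Property (F1).} Let $D_j,N_j,G_j$ be the contributions of job $j$ to $D_I,N,G$. Contributions of different jobs are independent, $D_j,N_j\in[0,1]$, and $|G_j|\le3\Gamma N_j$. So $\operatorname{Var}G\le9\Gamma^2\nu_I$. Using $(y-m)_+\le y^2/(4m)$ and $\Gamma^2\le m$, we get
\[
\E X_I\le|\E G|+\frac{\operatorname{Var}G}{4m}\le2\mu_I+2\Delta_I+4\nu_I,
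\]
which sums to $O(Q)$.

\emph{Property (F2).} Call $I$ bad if $8\Delta_I\ge\mu_I+1$. The bound for the bad slots follows from \eqref{eq:bias}. With margin $3m$, an overflow implies $Y>m$, where $Y=D_I-G$. The contributions $Y_j=D_j-G_j$ satisfy $|Y_j|\le6\Gamma$ and $Y_j^2\le18\Gamma^2(D_j+N_j)$. Moreover, $\E Y\le2\Delta_I-\mu_I-\nu_I$.

Put $\theta=1/(36\Gamma^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E e^{\theta Y}\le\exp\bigl(\theta\,\E Y+\theta(\mu_I+\nu_I)/2\bigr)\le\exp\bigl(\theta(2\Delta_I-\mu_I/2)\bigr).
\]
If $I$ is not bad, the right side is at most $e^{\theta/4}$. By Markov's inequality,
$\Pr[Y>m]\le e^{-\theta m/2}\le\exp(-R^{1/9}/72)=O(R^{-4})$.
\end{proof}

For nearly Gaussian noise we simply order a multiple of the current demand.

\begin{lemma}\label{le:prop}
Let $x=\sqrt{2\ln c}\ge2$, $0<L\le x$ and $K=3e^{Lx-L^2/2}$. There is a forecast with lead $L\sigma$ and parameters $(K,\,\lceil200K\ln c\rceil,\,K/c)$.
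\end{lemma}

\begin{proof}
Let $t=a+\gamma-L\sigma$ and $X_I=\lfloor8KD(t)\rfloor$. Property (F1) is immediate.

For $z\ge L-x$ we have $\varphi(z)/\varphi(z-L)=e^{L^2/2-zL}\le K/3$. So $f_j(r)\le Kf_j(r-L\sigma)$ whenever $r-u_j\ge(L-x)\sigma$. With $\mu_I'=\E D(t)$, this gives $\mu_I\le K\mu_I'+\Delta_I$, where
\[
\Delta_I=\sum_jq_j\Pr[r_j\in I,\ Z_j<(L-x)\sigma],\qquad
\sum_I\Delta_I\le\tfrac32Q\,\Phi(L-x)\le QK/c .
\]
Call $I$ bad if $\mu_I>M/6$ and $\Delta_I\ge\mu_I/2$. Then $\mu_I+1\le4\Delta_I$, as required.

If $\mu_I\le M/6$, the slot overflows with probability at most $2^{-M}\le c^{-2}$. In every remaining slot, $\mu_I'\ge\mu_I/(2K)\ge16\ln c$. Except with probability $2c^{-2}$, we then have $D(t)\ge\mu_I'/2$ and $D_I\le2\mu_I$. In that case $D_I\le4K\mu_I'\le8KD(t)$, and there is no overflow.
\end{proof}

\subsection{The \textsc{ForecastDispatch} Algorithm}
Short jobs may be tiny, so running them cold after an overflow is too expensive. The following procedure handles them at a cost that does not depend on $\varepsilon$. For a slot $I$ let
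\[
\Lambda_I=\sum_{j\text{ short}}p_j\sup_{I}f_j .
\]

\begin{lemma}\label{le:fallback}
Suppose that some of the short jobs released in $I$, selected in any way, are handed over at their release. They can be scheduled online using one permanent \emph{reserve} machine of each type, shared by all slots, and $U_I$ further machines that are each open for at most $2s$ time units. Here $\E U_I^2=O((\Lambda_I+1)^2)$, and $U_I=0$ if no job is handed over.
\end{lemma}

\begin{proof}
We treat the two safe types separately and use only machines of the type in question. The procedure works in stages $k=1,2,\dots$, and the first job starts stage $1$. When stage $k$ starts, we raise the number of further machines to $2^k$. All of them are closed at $a+s+2\gamma$.

An arriving job $j$ is started at $r_j+s$ on a further machine, if one is free at that time. Otherwise it goes to the reserve, provided that the load sent there in the current stage $k$ stays at most $\gamma2^{-k}$. If this fails too, stage $k+1$ starts and $j$ runs at $r_j+s$ on a new machine. The reserve receives load at most $\gamma$ and processes it during $[a+s-\gamma,a+s]$. All deadlines are met.

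Let $O_j$ be the number of short jobs $i\ne j$ with $r_i\in I\cap(r_j-p_i,r_j]$. Job $j$ finds no free machine in stage $k$ only if $O_j\ge2^k$. So stage $k$ can end only if the short jobs with $r_j\in I$ and $O_j\ge2^k$ have total size more than $\gamma2^{-k}$.

Given $r_j$, the variable $O_j$ is a sum of independent indicators with mean at most $\Lambda_I$. For $2^k\ge6\Lambda_I$, the expectation of this total size is therefore at most $\gamma\Lambda_I2^{-2^k}$. By Markov's inequality, more than $2^k$ further machines are opened with probability at most $4^k2^{-2^k}$. Summing over $k$ gives the bound on the second moment.
\end{proof}

We need to compare $\Lambda_I$ with $\mu_I$, taken for the short jobs with weights $q_j=p_j/\gamma$. Let $\gamma\le H_c$, and let $f$ be the density of $N(u,\sigma^2)$. Then $\gamma\sup_If\le\int_If+\gamma\int_I|f'|$. Within distance $2H_c$ of $u$ we have $\gamma|f'|\le2f\ln R_c$. Outside this range, $\gamma|f'|$ integrates to $2\gamma f(u+2H_c)\le1/R_c$. Nearly Gaussian densities change these estimates by a factor of at most $3$. Hence
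\begin{equation}\label{eq:peak}
\Lambda_I\le O(\ln R_c)\,\mu_I+\Lambda_I',\qquad\text{where }\Lambda_I'\ge0\text{ and }\sum_I\Lambda_I'=O(Q/R_c).
\end{equation}

The algorithm is given in Figure~\ref{fig:alg}. Class $0$ consists of the short jobs, with weights $p_j/\gamma$. For $i\ge1$, class $i$ consists of the jobs with $2^{i-1}\gamma<p_j\le2^i\gamma$, with weights $1$. Each class is forecast separately. If $Q_i$ is the weight of class $i$, then $\sum_i2^i\gamma Q_i\le2W$. On bounded templates, only classes up to $i_{\max}=\lceil1+\sqrt c+\log_2(s/\gamma)\rceil$ occur. Enlarging the parameters of a forecast preserves (F1) and (F2), so we may assume that all forecasts in use have the same parameters $(K,M,\delta)$.

\begin{figure}[ht]
\rule{\textwidth}{0.4pt}
\textsc{ForecastDispatch}

Keep $2M$ permanent machines of type $A$ and the two reserve machines. For every active slot $I=[a,a+\gamma)$:
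\begin{enumerate}
\item \emph{Short jobs.} At time $a-2\gamma$, compute $X_I$ for class $0$ with lead $3\gamma$. Open $X_I$ machines of type $A$ until $a+s$. These and $M$ of the permanent machines, whose two halves take turns, are the \emph{bins} of $I$.

Put each short job released in $I$ into a bin of load less than $\gamma$. If there is none, hand it to the procedure of Lemma~\ref{le:fallback}. Process the bins during $[a+s-2\gamma,a+s]$.
\item \emph{Long jobs.} In \emph{cold mode}, run them cold. In \emph{warm mode}, do the following for each class $1\le i\le i_{\max}$.

At time $a-s$, compute $X_I$ with lead $s+\gamma$ and open $X_I+M$ machines of type $A$. Start each job of the class released in $I$ at once on an unused one, which is closed when the job ends. If none is left, run the job cold. Close the unused machines at $a+\gamma$.
\end{enumerate}
\rule{\textwidth}{0.4pt}
\caption{The algorithm for $A$-jobs.}
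\label{fig:alg}
\end{figure}

\begin{lemma}\label{le:short}
If $\gamma\le H_c$, the short jobs are scheduled feasibly at expected cost
\[
O\bigl((s/\gamma)(K+c\delta\ln R_c)(W+T)+(M+c)T\bigr).
\]
\end{lemma}

\begin{proof}
Each bin has load less than $2\gamma$ and is ready by $a+s-2\gamma\ge a+\gamma$. All deadlines of the slot are at least $a+s$, so the schedule is feasible. The permanent machines cost $O((M+c)T)$. The other bins cost $O(sKQ_0)$ by (F1).

A job is handed over only if all bins have load at least $\gamma$, and then $I$ overflows. By Lemma~\ref{le:fallback} and Cauchy--Schwarz, $\E U_I=O(\Lambda_I+1)\sqrt{\Pr[I\text{ overflows}]}$. With \eqref{eq:peak} and (F2), the further machines cost
\[
O(cs)\bigl(\delta\ln R_c\,(Q_0+S)+Q_0/R_c\bigr).
\]
The claim follows from $Q_0\le W/\gamma$, $S=T/\gamma$ and $R_c\ge c$.
\end{proof}

\begin{lemma}\label{le:long}
On bounded templates, warm mode schedules the long jobs feasibly at expected cost
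$O\bigl((s/\gamma)((K+c\delta)W+i_{\max}MT)\bigr)$.
\end{lemma}

\begin{proof}
Feasibility holds because $p_{j,A}\le w_j$. Fix a class $i$. Apart from the processing itself, its machines of type $A$ cost $O(s(KQ_i+MS))$. The expected number of its jobs that are run cold in slot $I$ is at most $E_I=\E[D_I\mathbf 1_{I\text{ overflows}}]$. We distinguish three cases.

If $I$ is bad, we use $E_I\le\mu_I$. If $I$ is not bad and $\mu_I\ge1$, then $\E D_I^2\le2\mu_I^2$, and Cauchy--Schwarz gives $E_I=O(\delta\mu_I)$. If $\mu_I<1$, condition on a given job being released in $I$. An overflow needs at least $M$ further jobs, which has probability at most $2^{-M}\le\delta$. So $E_I\le\delta\mu_I$.

Altogether $\sum_IE_I=O(\delta Q_i)$. Each of these jobs costs at most $c(s+2^i\gamma)$. Summing over $i$ proves the lemma.
\end{proof}

We can now prove the three main results.

\begin{theorem}\label{th:general}
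Under Gaussian noise, for all $c\ge1$, $1/s\le\varepsilon\le1$ and $\sigma\ge0$, the optimal competitiveness is $\Theta(\rho_c)$.
\end{theorem}

\begin{proof}
If $H_c\le s/10$, the lower bound is Lemma~\ref{le:burst}. Otherwise $\rho_c\le11c$, and Lemma~\ref{le:giant} applies.

We claim that $A$-jobs can be scheduled at expected cost $O(\rho_c)(W+T)$. We may assume $c\ge R_0$, since replacing $c$ by $\max\{c,R_0\}$ only overestimates the price of $B$ and increases $\rho_c$ by at most a constant factor. If $H_c\le\varepsilon s$, the claim is Proposition~\ref{pr:simple}.

Otherwise use cold mode with $\gamma=\min\{s,\kappa H_c\}/3$ and the forecast of Lemma~\ref{le:newton} for $R=R_c$. Then $cs/\gamma=O(\rho_c)$ and $c\delta\ln R_c=O(1)$. Moreover,
\[
M=O\bigl(R_c/\sqrt{\ln R_c}\bigr)=O(c+cs/H_c)=O(\rho_c).
\]
The claim follows from Lemma~\ref{le:short} and the cost of running the long jobs cold.

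By Section~\ref{sec:simple}, the jobs that prefer $B$ cost $O(\rho_1)(W+cT)$. Finally, $H_c^2/H_1^2\le1+\log_2c\le c^2$ for $\sigma>0$, so $\rho_1\le\rho_c$. This also holds for $\sigma=0$.
\end{proof}

\begin{theorem}\label{th:bounded}
There is an absolute constant $C$ such that, under Gaussian noise, the optimal competitiveness on bounded templates is $\Theta(\rho_c)$ if $\sigma\sqrt{\ln2c}\le s/C$, and $\Theta(\rho_1)$ if $\sigma\sqrt{\ln2c}\ge Cs$.
\end{theorem}

\begin{proof}
In the first case, $H_c^2\le\sigma^2\ln2c+\sigma s\le s^2/100$ if $C$ is large. So Lemma~\ref{le:burst} and Theorem~\ref{th:general} apply.

In the second case, the lower bound is Lemma~\ref{le:burst} with $c'=1$ if $H_1\le s/10$, and it is trivial otherwise. The jobs that prefer $B$ cost $O(\rho_1)(W+cT)$ as before. For the others we may again assume $c\ge R_0$, as increasing $c$ preserves both the size bound and the condition on $\sigma$.

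Use warm mode with $\gamma=s/3$. For $C\ge2/\kappa$, both leads are at most $\kappa H_c$, so Lemma~\ref{le:newton} applies with $R=R_c=O(c\sqrt{\ln2c})$. Then $K=1$, $c\delta\ln R_c=O(1)$ and $i_{\max}M=O(\sqrt c\,R_c^{1/3})=O(c)$. By Lemmas~\ref{le:short} and~\ref{le:long}, these jobs cost $O(W+cT)$.
\end{proof}

\begin{theorem}\label{th:near}
Let $0<\eta\le1/2$, $x=\sqrt{2\ln c}$ and $1\le\lambda=s/\sigma\le x-1$. Under $\eta$-nearly Gaussian noise, the optimal competitiveness on bounded templates is
\[
\Omega\bigl(\eta\,x^{-1}e^{\lambda x-\lambda^2/2}\bigr)\qquad\text{and}\qquad O\bigl(x^4e^{\lambda x-\lambda^2/2}\bigr).
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{le:hide}. For the upper bound take $\gamma=\sigma/(3x)\le\min\{s/3,H_c\}$. Then $s/\gamma$ and $\ln R_c$ are both $O(x^2)$.

For the jobs that prefer $A$, use warm mode and Lemma~\ref{le:prop} with $L=1/x$ and $L=\lambda+1/(3x)$. This gives $K=O(e^{\lambda x-\lambda^2/2})$, $c\delta=K$, $M=O(Kx^2)$ and $i_{\max}=O(\sqrt c)$. By Lemmas~\ref{le:short} and~\ref{le:long}, the cost is $O(Kx^4)(W+cT)$.

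Among the jobs that prefer $B$, run the long ones cold and hand all short ones to the procedure of Lemma~\ref{le:fallback}. By \eqref{eq:peak}, this costs $O((s/\gamma)\ln R_c)(W+cT)=O(x^4)(W+cT)$.
\end{proof}

\section{Conclusion}
The two factors of the lower bound $\Omega(c/\varepsilon)$ react differently to random release times. Gaussian noise replaces $\varepsilon$ by $\min\{1,\varepsilon+H_c/s\}$, up to constants. The factor $c$ survives any amount of it when job sizes are unrestricted. On bounded templates it vanishes above a threshold, and small deviations from the Gaussian shape can bring back a subpolynomial part of it.

The constants in Lemma~\ref{le:newton} are extreme, so the threshold is an asymptotic statement and does not give a practical algorithm. We have not determined the competitiveness on bounded templates inside the constant-factor window left by Theorem~\ref{th:bounded}. It also remains open how far the size bound $2^{1+\sqrt c}s$ can be raised before the factor $c$ returns.

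\end{document}
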